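# Optimal control of a Vlasov–Poisson plasma with bounded initial data by fixed field coils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem of Knopf and Weber, in which a three-dimensional Vlasov–Poisson plasma is steered by $N$ coils with fields in $W^{2,\beta}$, $\beta>3$. Their second-order sufficient condition and their uniqueness theorem require an initial datum and a target in $C_c^2$. For positive regularization parameters, we prove both results for every bounded, nonnegative, compactly supported initial datum and every target in $H^2$. The cost functional is twice continuously differentiable on any time interval, although the state need not depend Hölder continuously on the control in $L^2$. The second-order condition is also necessary for quadratic growth. The proof rests on a velocity averaging estimate that gains a full half derivative in the presence of the self-consistent field. The assumption on the target is sharp in the Sobolev scale: for a target lying in $H^s$ for all $s<2$, uniqueness can fail for every value of the regularization parameter.

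*Keywords:* Vlasov–Poisson equation, optimal control, second-order conditions, velocity averaging, discontinuous data.

MSC Classification: 49K20, 49J20, 35Q83, 82D10.

## 1 Introduction

The distribution function $f=f(t,x,v)\ge0$ of a collisionless plasma in an external magnetic field $B$ solves

$$
\begin{cases}
\partial_tf+v\cdot\partial_xf+(E+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f,\\
E=K*\rho,\qquad \rho=\int f\,dv,\qquad K(x)=x/|x|^3,
\end{cases}\tag{1}
$$

where $x,v\in\mathbb R^3$. For $B=0$, global classical solutions were obtained by K. Pfaffelmoser [19], by P.-L. Lions and B. Perthame [15] and by J. Schaeffer [20]. Well-posedness does not require smoothness. The bounds of [15] and the uniqueness theorem of G. Loeper [16] cover all bounded data with compact support, including plasmas with a sharp edge.

P. Knopf [13] treated $B$ as a control. P. Knopf and J. Weber [14] then considered the field of $N$ fixed coils,

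$$B(u)(t,x)=\sum_{i=1}^Nu_i(t)\,m_i(x).$$

Writing $f_u$ for the corresponding solution of (1), their problem is to minimize

$$
J(u)=\Theta(u)+\sum_{i=1}^N\frac{\lambda_i}2\|u_i\|_{L^2([0,T])}^2,\qquad \Theta(u)=\frac12\|f_u(T)-f_d\|_{L^2(\mathbb R^6)}^2,\tag{2}
$$

over $\mathbb U=\{u:a_i\le u_i\le b_i\text{ a.e.}\}$, where $a_i\le0\le b_i$ belong to $L^2([0,T])$. They show that the optimal control is unique if $T/\min_i\lambda_i$ is small [14, Sect. 4.3]. Their final theorem states that positivity of $J''$ on the critical cone at a stationary control implies quadratic growth [14, Sect. 4.4]. Both results assume $\mathring f,f_d\in C_c^2(\mathbb R^6)$. Their method needs derivatives of $\mathring f$ from the outset, because the linearized Vlasov equation has $\partial_vf$ in its source term.

In this paper no derivative of $\mathring f$ is needed. We assume:

- **(A1)** $\mathring f\in L^\infty(\mathbb R^6)$ is nonnegative and is supported in a ball $\Omega=B_{R_0}(0)$.
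- **(A2)** $m_i\in W^{2,\beta}(\mathbb R^3;\mathbb R^3)$ for some $3<\beta<\infty$, as in [14].
- **(A3)** $f_d\in H^2(\mathbb R^6)$.
- **(A4)** $\lambda:=\min_i\lambda_i>0$.

The proofs of the two results of [14] also use (A4). Under these assumptions, $J$ is twice continuously Fréchet differentiable for every $T$ (Theorem 4.1). Positivity of $J''$ on the critical cone is equivalent to quadratic growth, which then holds for all admissible controls whose states are close to the optimal one (Theorem 4.5). The optimal control is unique for small $T/\lambda$, with a threshold that depends on $\mathring f$ only through its supremum and its support (Theorem 4.3). Theorem 4.6 shows that $H^2$ cannot be replaced by $H^s$ with $s<2$, and that $u\mapsto f_u(T)\in L^2$ may fail to be Hölder continuous.

We differentiate the particle paths instead of $f$. This leads to two difficulties.

The first is that $\partial_xE$ need not be bounded. We solve the linearized equations in a scale of $L^p$ spaces, in the manner of L. V. Ovsyannikov [18]. The resulting series converges for all times because Newton's equation is of second order. E. Miot [17] and M. Iacobelli [11] used this structure for uniqueness and stability.

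The second is that $J''$ contains convolution with $\partial_x^2K$, an operator of order one, paired with two velocity averages. Each average therefore needs half a derivative. For free transport this is exactly the gain found by F. Golse, P.-L. Lions, B. Perthame and R. Sentis [10]. If the force term is treated as a source, the lemma of R. DiPerna and P.-L. Lions [8] gives only a quarter. Proposition 3.2 recovers the full half. It uses the positive commutator method of P.-E. Jabin, H.-Y. Lin and E. Tadmor [12] and of D. Arsénio and N. Lerner [2], with a multiplier whose commutator with the force can be estimated as in [7]. For smooth forces see F. Berthelin and S. Junca [4].

Among related works, costates defined along particle paths are familiar for nonlocal continuity equations with regular kernels [5]. Numerical magnetic control of (1) is studied in [1, 3]. We know of no earlier second-order theory for the Coulomb interaction with nonsmooth initial data.

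## 2 Notation, preliminaries and the state equation

We write $z=(x,v)$ and $\mathcal H=L^2([0,T];\mathbb R^N)$, with norm $\|\cdot\|$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. We abbreviate $C([0,T];L^p(\Omega))$ by $C(L^p)$ and $L^1(0,T;L^p(\Omega))$ by $L^1(L^p)$.

Fix $T_0\ge T$ and $\Lambda>0$, and consider controls with $\|u\|\le\Lambda$. Constants $C$ depend only on $T_0,\Lambda,N,\beta,R_0$, on upper bounds for $\|\mathring f\|_\infty$ and $\|m_i\|_{W^{2,\beta}}$, and on the Lebesgue exponents in use. Recall that $W^{2,\beta}(\mathbb R^3)\subset C^{1,1-3/\beta}$.

We use three classical facts on $\mathbb R^3$, see [21].

- **(F1)** The distributional gradient of $K$ satisfies $\|\nabla K*\varphi\|_{L^r}\le Cr\|\varphi\|_{L^r}$ for $2\le r<\infty$, with an absolute constant.
- **(F2)** The maximal operator $\mathcal M$ is bounded on $L^r$ for $r>1$. If $\kappa\ge0$ is radially decreasing, then $|\kappa*\varphi|\le\|\kappa\|_{L^1}\mathcal M\varphi$.
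- **(F3)** The kernel $G$ of $(1-\Delta)^{-1/2}$ satisfies $|G(x)|+|x||\nabla G(x)|\le C|x|^{-2}e^{-|x|/2}$.

For $0<\varepsilon\le1$ let $K^\varepsilon$, $m_i^\varepsilon$ and $f_d^\varepsilon$ be mollifications at scale $\varepsilon$, with a nonnegative radial mollifier supported in the unit ball. The value $\varepsilon=0$ means no mollification. The datum $\mathring f$ is never mollified. By Newton's theorem, $K^\varepsilon=-\nabla W^\varepsilon$ with

$$0\le W^\varepsilon\le|x|^{-1},\qquad|K^\varepsilon|\le|x|^{-2},\qquad|\nabla K^\varepsilon|\le C|x|^{-3}.$$

A *parameter* is a pair $(\varepsilon,u)$. We say that parameters *converge* if $\varepsilon_n\to\varepsilon$ and $u_n\rightharpoonup u$ in $\mathcal H$. Objects belonging to $(\varepsilon_n,u_n)$ carry the index $n$, and the superscript $\varepsilon$ is usually omitted. Constants are independent of the parameter.

**Definition 2.1.** A **Lagrangian solution** is a continuous map $Z=(X,V):[0,T]\times\mathbb R^6\to\mathbb R^6$ such that each $Z(t,\cdot)$ is a measure-preserving homeomorphism, $Z(0,z)=z$, and

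$$
\dot X=V,\qquad\dot V=E(t,X)+V\times B(u)(t,X),\qquad E(t,x)=\int K(x-X(t,z'))\,\mathring f(z')\,dz'.\tag{3}
$$

The **state** is $f(t)=\mathring f\circ Z(t)^{-1}$. For $\varepsilon=0$ we denote it by $f_u$.

A prime on $X$, $V$ or another function of the label indicates evaluation at $z'$.

The next result follows known lines. Step 2 is a version of Schaeffer's argument [20], which was adapted to magnetic fields in [13]. We include the proof because the constants must not involve derivatives of $\mathring f$.

**Proposition 2.2.** *Every parameter has exactly one Lagrangian solution, and the following holds.*

*(a) $|Z|\le C$ on $[0,T]\times\Omega$.*

*(b) If parameters converge, then $Z_n\to Z$ and $Z_n^{-1}\to Z^{-1}$ locally uniformly, and $f_n\to f$ in $C([0,T];L^2(\mathbb R^6))$.*

*(c) $f_u$ is the only bounded weak solution of (1) with compact support. For $\mathring f\in C_c^2$ it is therefore the state used in [14].*

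**Proof.** *Step 1: $\varepsilon>0$.* Then (3) is an ordinary differential equation in $C(\overline\Omega;\mathbb R^6)$, with a smooth right-hand side that is affine in $u$. Its solution is global, since $E$ is bounded and the magnetic force preserves $|V|$. By the implicit function theorem it depends smoothly on $u\in\mathcal H$. It extends to $\mathbb R^6$ as the flow of a divergence-free field that is smooth in $z$.

The energy

$$\frac12\int|V|^2\mathring f+\frac12\iint W(X-X')\,\mathring f\mathring f'$$

is conserved. Hence $\int|v|^2f\le C$. From $\rho\le C\|f\|_{L^\infty}^{2/5}(\int|v|^2f\,dv)^{3/5}$ we get $\|\rho\|_{L^{5/3}}\le C$.

*Step 2: the bound (a) for $\varepsilon>0$.* Let $\Pi=\max\{1,\sup_{[0,T]\times\Omega}|V|\}$. Splitting the integral at a suitable radius gives, for $0\le\sigma\le\rho$,

$$
\int\frac{\sigma(y)}{|x-y|^2}\,dy\le C\|\sigma\|_{L^{5/3}}^{5/9}\|\sigma\|_{L^\infty}^{4/9}\le C\|\sigma\|_{L^\infty}^{4/9}.\tag{4}
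$$

In particular $|E|\le C\Pi^{4/3}$. Put $\nu=\Pi^{2/3}$ and $\Delta=c\,\Pi^{-2/3}$. On a time interval $I$ of length at most $\Delta$, the velocity of any particle starting in $\Omega$ changes by at most $C\Pi^{4/3}\Delta+C\Pi\Delta^{1/2}$. We fix $c\le1$ so small that this is at most $\nu/8$.

Fix $z\in\Omega$ and $r>0$. We split the integral $\int_I\int|X-X'|^{-2}\mathring f'\,dz'ds$ into three parts.

- The part where $|V'|\le\nu$ or $|V'-V|\le\nu$ is at most $C\Delta\nu^{4/3}$, by (4).
- The part where $|X-X'|\le r$ is at most $C\Delta r\Pi^3$.
- Suppose that $z'$ contributes to the remaining part at some time. Then $|V'|\ge\nu/2$ on all of $I$, so these labels have total mass at most $C\nu^{-2}$. Moreover, the component of $X'-X$ in a fixed direction grows at speed at least $\nu/2$ on $I$. Thus $\int_I\min\{r^{-2},|X-X'|^{-2}\}\,ds\le8/(r\nu)$. This part is at most $Cr^{-1}\nu^{-3}\le C\Delta r^{-1}\Pi^{-4/3}$.

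With $r=\Pi^{-13/6}$ we obtain

$$\int_I|E(s,X)|\,ds\le C\Delta(\Pi^{8/9}+\Pi^{5/6}).$$

Summing over at most $T/\Delta+1$ intervals gives $\Pi\le C+C\Pi^{8/9}$. This proves (a).

*Step 3: uniqueness.* Let $\mu(d)=d(1+\log^+(1/d))$. Consider two Lagrangian solutions with the same $\varepsilon$. Suppose that $|x-\tilde x|\le d$ and that $|X-\tilde X|\le d$ on $\operatorname{supp}\mathring f$ at time $t$. Then

$$
|E(t,x)-\tilde E(t,\tilde x)|\le C\mu(d),\tag{5}
$$

where $C$ depends on the supports of the two states. Indeed, both densities are bounded, so the labels with $|x-X'|\le4d$ contribute at most $Cd$. For the other labels the two kernels differ by at most $Cd|x-X'|^{-3}$, and integration gives (5).

For equal controls, Osgood's lemma applied to $\sup_\Omega|Z-\tilde Z|$ gives $Z=\tilde Z$ on $\Omega$. Then $E=\tilde E$, and the flows agree everywhere.

*Step 4: limits.* Let parameters converge, at first with $\varepsilon_n>0$. The fields $E_n$ are uniformly bounded and have the common modulus of continuity $C\mu$. Hence $Z_n$ and $Z_n^{-1}$ are equicontinuous on compact sets. Along a subsequence they converge locally uniformly to mutually inverse measure-preserving maps.

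Approximating $\mathring f$ by continuous functions shows that $f_n\to f$ in $C([0,T];L^p)$ for all $p<\infty$. It follows that $E_n\to E$ uniformly. Since $V_n\times m_i^{\varepsilon_n}(X_n)$ converges locally uniformly, we may pass to the limit in the integrated form of (3). This gives existence and (a) for $\varepsilon=0$. The same argument now applies to arbitrary convergent parameters, and uniqueness gives (b).

Finally, the field of any weak solution as in (c) is bounded, log-Lipschitz and in $W^{1,2}_{\rm loc}$. Bounded solutions of the linear transport equation with such a field are unique [7]. So the solution is transported by its own flow, and (c) follows from Step 3. ∎

For a function $w$ on $\Omega$, extended by zero, define the velocity average

$$\varrho[w](t,x)=\int w\big(Z(t)^{-1}(x,v)\big)\,dv.$$

Thus $\rho=\varrho[\mathring f]$. By (a) and measure preservation,

$$
\|\varrho[w](t)\|_{L^p}\le C\|w\|_p,\qquad\|\varphi(X(t))\|_p\le C\|\varphi\|_{L^p(\mathbb R^3)},\qquad\|\psi(Z(t))\|_p\le\|\psi\|_{L^p(\mathbb R^6)},\tag{6}
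$$

with $C$ independent of $p\in[1,\infty]$. For $p<\infty$, the three linear operators in (6) depend strongly continuously on $t$ and on the parameter. This follows from (b) and the density of continuous functions.

## 3 The linearized flow and a velocity averaging estimate

Put $L(u)(t,z)=v\times B(u)(t,x)$. Let $\mathbf b(t,z)$ be the Jacobian matrix of $z\mapsto(v,L(u)(t,z))$, evaluated at $Z(t,z)$. Let $U(t,s,z)$ be the fundamental matrix of $\dot y=\mathbf by$.

For $z\in\Omega$ we have $|\mathbf b|\le C(1+|u(t)|)$, and the first block row of $\mathbf b$ is $(0,I)$. Therefore

$$
|U(t,s,z)|\le C,\qquad|U_{12}(t,s,z)|\le C(t-s)\qquad(s\le t),\tag{7}
$$

where $U_{12}$ is the upper right $3\times3$ block.

If parameters converge, then $U_n\to U$ uniformly. To see this, note that $\mathbf b_n$ is affine in $u_n$ with uniformly convergent continuous coefficients. For $z_n\to z$ the functions $U_n(\cdot,\cdot,z_n)$ are equicontinuous, and each of their limits solves the equation of $U(\cdot,\cdot,z)$.

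The linearization of the electric force is

$$\mathcal A(t)\xi=\nabla E(t,X)\,\xi-\sum_{j=1}^3\big(\partial_jK*\varrho[\xi_j\mathring f]\big)(t,X).$$

By (F1) and (6), $\|\nabla E(t,X)\|_r\le Cr$ for $2\le r<\infty$. Hölder's inequality then yields, for $2\le p<q\le q_0<\infty$,

$$
\|\mathcal A(t)\xi\|_p\le\frac{C(q_0)}{1/p-1/q}\,\|\xi\|_q.\tag{8}
$$

As an operator from $L^q$ to $L^p$, $\mathcal A(t)$ depends strongly continuously on $t$ and on the parameter.

For $h\in\mathcal H$ consider the **linearized equation** for $\zeta=(\xi,\dot\xi)$ and the **costate equation** for $\gamma=(Q,P)$:

$$
\dot\zeta=\mathbf b\zeta+\big(0,\ \mathcal A\xi+L(h)(t,Z)\big),\qquad\zeta(0)=0,\tag{9}
$$

$$
-\dot\gamma=\mathbf b^T\gamma+(\mathcal AP,\ 0),\qquad\gamma(T)=-\nabla f_d(Z(T)).\tag{10}
$$

**Proposition 3.1.** *(a) Each of (9) and (10) has exactly one solution in $\bigcup_{p>2}C(L^p)$. They satisfy*

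$$\|\zeta\|_{C(L^p)}\le C\|h\|_{L^1}\quad(p<\infty),\qquad\|\gamma\|_{C(L^p)}+\|\dot P\|_{L^1(L^p)}\le C\|f_d\|_{H^2}\quad(p<3).$$

*(b) If parameters converge and $h_n\rightharpoonup h$, then $\zeta_n\to\zeta$ in $C(L^p)$ for $p<\infty$, and $\gamma_n\to\gamma$ in $C(L^p)$ for $p<3$.*

*(c) For $\varepsilon>0$ and $p<\infty$ we have $\|\partial_zZ\|_{C(L^p)}\le C$.*

**Proof.** Equation (9) reads $\zeta=\zeta^0+\mathcal G\zeta$, where

$$\zeta^0(t)=\int_0^tU(t,s)\big(0,L(h)(s,Z)\big)\,ds,\qquad(\mathcal Gy)(t)=\int_0^tU(t,s)\big(0,\mathcal A(s)y_1(s)\big)\,ds,$$

and $y_1$ is the first block of $y$. Clearly $|\zeta^0|\le C\|h\|_{L^1}$.

Fix $2\le p<q<\infty$ and $j\ge1$. Divide $[1/q,1/p]$ into $j$ equal parts. By (8), $\mathcal A$ has norm at most $Cj$ between consecutive Lebesgue spaces. Only the first block of $y$ enters $\mathcal Gy$, so the second bound in (7) applies in all integrations but the last. Thus

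$$
\|\mathcal G^jy\|_{C(L^p)}\le(Cj)^j\frac{T^{2j-1}}{(2j-1)!}\,\|y\|_{C(L^q)}.\tag{11}
$$

These factors are summable for every $T$. Hence $\zeta=\sum_{j\ge0}\mathcal G^j\zeta^0$ solves (9) and obeys the stated bound. A solution of the homogeneous equation satisfies $y=\mathcal G^jy$ for all $j$, so it vanishes by (11).

Equation (10) reads

$$\gamma(t)=-U(T,t)^T\nabla f_d(Z(T))+\int_t^TU(s,t)^T\big(\mathcal A(s)P(s),0\big)\,ds.$$

The first term lies in $C(L^3)$ because $H^1(\mathbb R^6)\subset L^3$. The $P$-block of the integrand is $U_{12}^T\mathcal AP$, so (11) holds for this integral operator too. The equation for $\dot P$ does not contain $\mathcal A$, whence $|\dot P|\le C(1+|u|)|\gamma|$. This proves (a).

In the situation of (b), $\zeta_n^0\to\zeta^0$ uniformly. Suppose that $y_n\to y$ in $C(L^q)$ and $p<q$. The strong convergence of $\mathcal A_n(s)$ and dominated convergence give $\mathcal G_ny_n\to\mathcal Gy$ in $C(L^p)$. So each term of the series converges, and (11) is a uniform majorant. The same reasoning applies to $\gamma_n$, whose first term converges in $C(L^3)$.

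For (c), each column of $\partial_zZ$ solves $y=U(t,0)e+\mathcal Gy$ with a unit vector $e$, where $\mathcal A$ is replaced by multiplication by $\nabla E(t,X)$. This operator also satisfies (8). ∎

The following estimate is the main tool of the paper. For a time-dependent weight, $\varrho[w](t)$ means $\varrho[w(t)](t)$.

**Proposition 3.2.** *Let $q=5/2$. For every parameter and every $w\in W^{1,1}(0,T;L^q(\Omega))$,*

$$
\int_0^T\|\varrho[w](t)\|_{H^{1/2}(\mathbb R^3)}^2\,dt\le C\,\|w\|_{C(L^q)}\Big(\|w\|_{C(L^q)}+\|\dot w\|_{L^1(L^q)}\Big).\tag{12}
$$

*In particular, $\rho\in L^2(0,T;H^{1/2}(\mathbb R^3))$.*

**Proof.** It suffices to treat $\varepsilon>0$ and $w\in C_c^\infty([0,T]\times\Omega)$. General $w$ follow by density. The case $\varepsilon=0$ then follows by weak lower semicontinuity, because $\varrho[w]$ converges in $L^2$ as $\varepsilon\to0$.

The functions $F=w\circ Z^{-1}$ and $S=\dot w\circ Z^{-1}$ are smooth in $z$ and supported in a fixed ball. They satisfy

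$$\partial_tF+v\cdot\partial_xF+DF=S,\qquad D=(E+v\times B)\cdot\partial_v.$$

Let $(k,\eta)$ be the Fourier variables dual to $(x,v)$, and put $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$. Let $\Sigma$ be the Fourier multiplier with symbol

$$\sigma(k,\eta)=\frac{k\cdot\eta}{\langle\eta\rangle\,s},\qquad s=\big(|k|^2+\langle\eta\rangle^2\big)^{1/2}.$$

This symbol is smooth, real and even, and $|\sigma|\le1$. The operator $\Sigma$ preserves Schwartz functions, and $D$ is skew-symmetric. With the unitary Fourier transform and the inner product of $L^2(\mathbb R^6)$, we obtain

$$
\frac d{dt}\langle\Sigma F,F\rangle=-\iint(k\cdot\partial_\eta\sigma)|\hat F|^2\,dk\,d\eta-\langle[\Sigma,D]F,F\rangle+2\langle\Sigma F,S\rangle.\tag{13}
$$

*Step 1: the positive term.* We compute

$$k\cdot\partial_\eta\sigma=\frac1s\Big(\frac{|k|^2}{\langle\eta\rangle}-\frac{(k\cdot\eta)^2}{\langle\eta\rangle^3}\Big)-\frac{(k\cdot\eta)^2}{\langle\eta\rangle s^3}\ge\frac{|k|^2}{s\langle\eta\rangle^3}-1\ge\frac{|k|}{\langle\eta\rangle^3}-2.$$

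The last step uses $|k|^2/s\ge|k|-\langle\eta\rangle$.

Write $\varrho[w]=\int F\chi(v)\,dv$ with a fixed smooth cutoff $\chi$. The Cauchy–Schwarz inequality in $\eta$ gives $|\widehat{\varrho[w]}(k)|^2\le C\int\langle\eta\rangle^{-3}|\hat F|^2d\eta$. Hence

$$
\|\varrho[w]\|_{H^{1/2}}^2\le C\Big(\iint(k\cdot\partial_\eta\sigma)|\hat F|^2\,dk\,d\eta+3\|F\|_{L^2}^2\Big).\tag{14}
$$

*Step 2: a commutator bound.* Let $e=e(x)$ be smooth with bounded derivatives, and let $F_1,F_2\in C_c^\infty(\mathbb R^6)$. We claim that

$$
\big|\langle[\Sigma,e]\,\partial_{v_j}F_1,F_2\rangle\big|\le C\iint(\mathcal M|\nabla e|)(x)\,\big(|F_1|^2+|F_2|^2\big)\,dx\,dv.\tag{15}
$$

Take the Fourier transform in $v$ only, denoted by a tilde. Fix $\eta$ and put $\omega=\langle\eta\rangle$. Then $\Sigma$ acts in $x$ as $-i\,\omega^{-1}\eta\cdot\partial_x(\omega^2-\Delta)^{-1/2}$, and $(\omega^2-\Delta)^{-1/2}$ has the kernel $\omega^2G(\omega x)$. By (F3), $[\Sigma,e]\,i\eta_j$ is an integral operator whose kernel is bounded by a constant times

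$$\kappa_\eta(x,y)=\omega\,|e(x)-e(y)|\,|x-y|^{-3}\exp(-\omega|x-y|/2).$$

The function $y\mapsto\omega|y|^{-2}\exp(-\omega|y|/2)$ is radially decreasing with integral $8\pi$. The same is true of its mass-preserving dilations. By (F2),

$$\int\kappa_\eta(x,y)\,dy\le\int_0^1\!\!\int\frac{\omega\exp(-\omega|y|/2)}{|y|^2}\,|\nabla e(x+\theta y)|\,dy\,d\theta\le8\pi\,(\mathcal M|\nabla e|)(x),$$

uniformly in $\eta$. Now use the symmetry of $\kappa_\eta$ and the inequality

$$2|\tilde F_1(y,\eta)\tilde F_2(x,\eta)|\le|\tilde F_1(y,\eta)|^2+|\tilde F_2(x,\eta)|^2.$$

Integration in $\eta$ and Plancherel's theorem give (15).

*Step 3: the forces.* Apply (15) with $e=E_j$ and $F_1=F_2=F$. By Hölder's inequality, (F1) and (F2),

$$|\langle[\Sigma,E\cdot\partial_v]F,F\rangle|\le C\|\nabla E\|_{L^5}\|F\|_{L^{5/2}}^2\le C\|F\|_{L^{5/2}}^2.$$

The magnetic part of $D$ is $\sum_lB_l\mathcal R_l$, where $\mathcal R_l=(v\times e_l)\cdot\partial_v$ and $e_l$ are the standard basis vectors. We have

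$$[\Sigma,B_l\mathcal R_l]=[\Sigma,B_l]\mathcal R_l+B_l[\Sigma,\mathcal R_l].$$

Since $\mathcal R_lF=\operatorname{div}_v((v\times e_l)F)$, the first term is covered by (15). The operator $\mathcal R_l$ generates rotations in $v$. Hence $[\Sigma,\mathcal R_l]$ is the multiplier with symbol $-k\cdot(\eta\times e_l)/(\langle\eta\rangle s)$, which is bounded by one. The magnetic contribution is therefore at most $C|u(t)|\,\|F\|_{L^2}^2$.

Integrate (13) in time and insert these bounds and (14). Since $Z$ preserves measure, (12) follows. ∎

**Corollary 3.3.** *Let parameters converge, and let $w_n,w\in W^{1,1}(0,T;L^{5/2}(\Omega))$. Suppose that $w_n\to w$ in $C(L^{5/2})$ and that $\dot w_n$ is bounded in $L^1(L^{5/2})$. Then $\varrho_n[w_n]\to\varrho[w]$ in $L^2(0,T;H^{1/2})$.*

**Proof.** By (12), $\varrho_n[w_n-w]\to0$, so we may assume $w_n=w$. By (12) and density we may also assume $w\in C_c^\infty([0,T]\times\Omega)$.

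For $\varepsilon>0$, the identity $\det\partial_zZ=1$ gives $|(\partial_zZ)^{-1}|\le C|\partial_zZ|^5$. Proposition 3.1(c) with $p=10$ thus bounds $w\circ Z^{-1}$ in $L^\infty(0,T;H^1)$, uniformly in the parameter. The bound persists at $\varepsilon=0$. So $\varrho_n[w]$ is bounded in $L^2(0,T;H^1)$ and converges in $L^2(0,T;L^2)$. Interpolation completes the proof. ∎

## 4 The optimal control problem

### 4.1 Differentiability of the cost functional

Since $Z(T)$ preserves measure, $\Theta$ is the case $\varepsilon=0$ of

$$\Theta^\varepsilon(u)=\frac12\|\mathring f\|_{L^2}^2+\frac12\|f_d\|_{L^2}^2-\int f_d^\varepsilon(Z(T,z))\,\mathring f(z)\,dz.$$

We first write down the candidates for its derivatives. Let $\zeta=(\xi,\dot\xi)$ and $\tilde\zeta=(\tilde\xi,\dot{\tilde\xi})$ solve (9) for directions $h$ and $\tilde h$. Set

$$
p_i(u)(t)=-\int P\cdot\big(V\times m_i(X)\big)\,\mathring f\,dz,\qquad\Theta_1^\varepsilon(u)[h]=-\sum_{i=1}^N\int_0^Tp_i(u)\,h_i\,dt.\tag{16}
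$$

The second variation of the magnetic force is

$$H=\partial_z^2L(u)(t,Z)[\zeta,\tilde\zeta]+\partial_zL(h)(t,Z)\,\tilde\zeta+\partial_zL(\tilde h)(t,Z)\,\zeta.$$

For scalar weights $w,\tilde w$ and $i,j,l\in\{1,2,3\}$ let

$$\mathcal T_{ijl}(w,\tilde w)=\int_0^T\big\langle\varrho[w\mathring f],\ \partial_i\partial_jK_l*\varrho[\tilde w\mathring f]\big\rangle\,dt,$$

where the bracket is the pairing of $H^{1/2}$ with $H^{-1/2}$. Finally, define

$$
\begin{aligned}
\Theta_2^\varepsilon(u)[h,\tilde h]={}&-\int\nabla^2f_d(Z(T))[\zeta(T),\tilde\zeta(T)]\,\mathring f\,dz+\int_0^T\!\!\int P\cdot H\,\mathring f\,dz\,dt\\
&+\sum_{i,j,l}\Big\{\mathcal T_{ijl}(P_l\xi_i\tilde\xi_j,1)-\mathcal T_{ijl}(P_l\xi_i,\tilde\xi_j)-\mathcal T_{ijl}(P_l\tilde\xi_j,\xi_i)+\mathcal T_{ijl}(P_l,\xi_i\tilde\xi_j)\Big\}.
\end{aligned}\tag{17}
$$

**Theorem 4.1.** *Assume (A1)–(A3). Then $\Theta$ is twice continuously Fréchet differentiable on $\mathcal H$, with $\Theta'=\Theta_1^0$ and $\Theta''=\Theta_2^0$. Moreover:*

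*(a) For $\|u\|\le\Lambda$ and $h,\tilde h\in\mathcal H$,*

$$
|\Theta''(u)[h,\tilde h]|\le C_*\|f_d\|_{H^2}\|h\|_{L^1}\|\tilde h\|_{L^1}.\tag{18}
$$

*The constant $C_*$ depends only on $T_0,\Lambda,N,\beta,R_0$ and on upper bounds for $\|\mathring f\|_\infty$ and $\|m_i\|_{W^{2,\beta}}$.*

*(b) If $u_n\rightharpoonup u$, $h_n\rightharpoonup h$ and $\tilde h_n\rightharpoonup\tilde h$, then $\Theta''(u_n)[h_n,\tilde h_n]\to\Theta''(u)[h,\tilde h]$.*

**Proof.** *Step 1: the derivatives for $\varepsilon>0$.* In this case $Z$ depends smoothly on $u$, and

$$\mathcal A\xi=\int\nabla K(X-X')(\xi-\xi')\,\mathring f'\,dz'.$$

So the derivative of $Z$ in the direction $h$ solves (9) and equals $\zeta$. The second derivative in the directions $h,\tilde h$ solves (9) with $L(h)(t,Z)$ replaced by

$$H+\int\nabla^2K(X-X')[\xi-\xi',\tilde\xi-\tilde\xi']\,\mathring f'\,dz'.$$

The matrix $\nabla K$ is symmetric and even, so $\mathcal A$ is symmetric in $L^2(\mathring f\,dz)$. Consequently, if $y$ solves (9) with a source $S$ in place of $L(h)(t,Z)$, then (10) gives

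$$-\int\nabla f_d(Z(T))\cdot y(T)\,\mathring f\,dz=\int_0^T\!\!\int P\cdot S\,\mathring f\,dz\,dt.$$

Apply this to both derivatives of $Z$ and expand the product $(\xi_i-\xi_i')(\tilde\xi_j-\tilde\xi_j')$. This yields $(\Theta^\varepsilon)'=\Theta_1^\varepsilon$ and $(\Theta^\varepsilon)''=\Theta_2^\varepsilon$.

*Step 2: bounds for $0\le\varepsilon\le1$.* Proposition 3.1 gives $|p_i(u)|\le C\|f_d\|_{H^2}$. We show that each term of (17) obeys (18).

For the first term use $\nabla^2f_d(Z(T))\in L^2$ and $\zeta,\tilde\zeta\in C(L^4)$. For the second, note that

$$|H|\le C|u|\Big(1+\sum_i|\nabla^2m_i(X)|\Big)|\zeta||\tilde\zeta|+C|h||\tilde\zeta|+C|\tilde h||\zeta|.$$

Use Hölder's inequality with $P\in C(L^2)$, $\nabla^2m_i(X)\in C(L^3)$ and $\zeta,\tilde\zeta\in C(L^{12})$.

Convolution with $\partial_i\partial_jK^\varepsilon_l$ has a Fourier symbol bounded by $4\pi|k|$. Therefore

$$
|\mathcal T_{ijl}(w,\tilde w)|\le C\,\|\varrho[w\mathring f]\|_{L^2(0,T;H^{1/2})}\,\|\varrho[\tilde w\mathring f]\|_{L^2(0,T;H^{1/2})}.\tag{19}
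$$

Proposition 3.1 bounds $P$ in $C(L^{11/4})$ and $\dot P$ in $L^1(L^{11/4})$. It also bounds $\xi$, $\tilde\xi$ and their time derivatives in $C(L^{55})$. Hence all weights in (17) lie in $W^{1,1}(0,T;L^{5/2})$, with bounds given by the products of these norms. Multiplication by the bounded, time-independent function $\mathring f$ preserves this property. Now (12) and (19) give (18) for the remaining terms.

*Step 3: continuity.* Let parameters converge, and let $h_n\rightharpoonup h$ and $\tilde h_n\rightharpoonup\tilde h$. We claim that $\Theta^{\varepsilon_n}(u_n)$, $\Theta_1^{\varepsilon_n}(u_n)[h_n]$ and $\Theta_2^{\varepsilon_n}(u_n)[h_n,\tilde h_n]$ converge to the corresponding limits.

By the remark after (6), the compositions of $f_d$, $\nabla^2f_d$ and $\nabla^2m_i$ with the flow converge in $L^2$, $L^2$ and $L^3$, respectively. Together with Proposition 3.1(b), this settles $\Theta^{\varepsilon_n}$ and the first term of (17).

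Both (16) and the second term of (17) are sums of integrals $\int_0^Tc_n(t)g_n(t)\,dt$. Here $c_n$ is a component of $u_n$, $h_n$ or $\tilde h_n$, and $g_n$ converges boundedly at every time. These integrals converge.

In the last line of (17), the weights satisfy the hypotheses of Corollary 3.3. Their averages thus converge strongly in $L^2(0,T;H^{1/2})$. The symbols of $\partial_i\partial_jK^{\varepsilon_n}_l$ converge pointwise and are bounded by $4\pi|k|$. So these terms converge as well.

*Step 4: conclusion.* For $\varepsilon>0$ we have

$$\Theta^\varepsilon(u+h)-\Theta^\varepsilon(u)=\int_0^1\Theta_1^\varepsilon(u+sh)[h]\,ds,$$

$$\Theta_1^\varepsilon(u+\tilde h)[h]-\Theta_1^\varepsilon(u)[h]=\int_0^1\Theta_2^\varepsilon(u+s\tilde h)[h,\tilde h]\,ds.$$

Since $\Lambda$ is arbitrary, Steps 2 and 3 extend these identities to $\varepsilon=0$ for all $u,h,\tilde h$.

It remains to show that $\Theta_2^0$ is continuous in the operator norm. Otherwise there would be $u_n\to u$ and unit vectors $h_n,\tilde h_n$ such that $(\Theta_2^0(u_n)-\Theta_2^0(u))[h_n,\tilde h_n]$ stays away from zero. Along a subsequence, $h_n$ and $\tilde h_n$ converge weakly. By Step 3 both terms then have the same limit, a contradiction.

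The two identities now show that $\Theta$ is of class $C^2$ with the stated derivatives. Assertions (a) and (b) were proved in Steps 2 and 3. ∎

**Comment.** For smooth data, [14] obtains Hölder continuity of $J''$. We prove only continuity, which is all that the results below require.

### 4.2 Existence, first-order conditions and uniqueness on small time intervals

We call $\bar u\in\mathbb U$ **stationary** if $J'(\bar u)[u-\bar u]\ge0$ for all $u\in\mathbb U$.

**Corollary 4.2.** *Under (A1) and (A2), problem (2) has a globally optimal solution for every $f_d\in L^2(\mathbb R^6)$. Under (A1)–(A4), every locally optimal control is stationary. A control $\bar u$ is stationary if and only if*

$$
\bar u_i=\mathbb P_{[a_i,b_i]}\big(p_i(\bar u)/\lambda_i\big)\quad\text{a.e.},\qquad i=1,\dots,N,\tag{20}
$$

*where $\mathbb P$ denotes the projection onto the interval.*

**Proof.** The set $\mathbb U$ is weakly compact, and $\Theta$ is weakly sequentially continuous by Proposition 2.2(b). This gives existence. By Theorem 4.1,

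$$J'(\bar u)[h]=\sum_i\int_0^T\big(\lambda_i\bar u_i-p_i(\bar u)\big)h_i\,dt.$$

The variational inequality holds pointwise because the constraints are pointwise. This is (20). ∎

Thus (3), (10) and (20) form an **optimality system** that contains no derivative of the state.

**Theorem 4.3.** *Assume (A1)–(A4). Let $C_*$ be the constant in (18) for some $T_0\ge T$ and $\Lambda\ge\|a\|+\|b\|$. Suppose that*

$$c:=\lambda-C_*T\|f_d\|_{H^2}>0.$$

*Then there is exactly one stationary control $\bar u$. It is the unique globally optimal solution, and $J(u)\ge J(\bar u)+\frac c2\|u-\bar u\|^2$ for all $u\in\mathbb U$.*

**Proof.** Since $\|h\|_{L^1}^2\le T\|h\|^2$, estimate (18) gives $J''(u)[h,h]\ge c\|h\|^2$ on the convex set $\mathbb U$. Taylor's formula yields the stated inequality at every stationary control, so there is at most one. Existence follows from Corollary 4.2. ∎

### 4.3 Necessary and sufficient conditions of second order

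**Definition 4.4.** Let $\bar u$ be stationary. The **critical cone** $\mathcal C_{\bar u}$ consists of all $h\in\mathcal H$ such that, for each $i$ and almost everywhere,

- $h_i\ge0$ where $\bar u_i=a_i$,
- $h_i\le0$ where $\bar u_i=b_i$,
- $h_i=0$ where $\lambda_i\bar u_i\ne p_i(\bar u)$.

This is the cone used in [14]. With Theorem 4.1 at hand, the implication from (i) to (ii) below follows by the argument of E. Casas, J. C. de los Reyes and F. Tröltzsch [6], which is also the one used in [14].

**Theorem 4.5.** *Assume (A1)–(A4), let $T>0$ be arbitrary, and let $\bar u\in\mathbb U$ be stationary. If $\bar u$ is locally optimal, then $J''(\bar u)[h,h]\ge0$ for all $h\in\mathcal C_{\bar u}$. Moreover, the following are equivalent.*

*(i) $J''(\bar u)[h,h]>0$ for all $h\in\mathcal C_{\bar u}\setminus\{0\}$.*

*(ii) There are $c,\delta>0$ such that*

$$
J(u)\ge J(\bar u)+c\,\|u-\bar u\|^2\tag{21}
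$$

*for all $u\in\mathbb U$ with $\|u-\bar u\|<\delta$.*

*(iii) There are $c,\delta>0$ such that (21) holds for all $u\in\mathbb U$ with $\sup_t\|f_u(t)-f_{\bar u}(t)\|_{L^2}<\delta$.*

**Proof.** *Step 1: necessity.* For $h\in\mathcal C_{\bar u}$ and $s>0$ put $h^s=(\mathbb P_{[a,b]}(\bar u+sh)-\bar u)/s$, with the projection taken componentwise. Then $|h_i^s|\le|h_i|$, and $h^s\to h$ almost everywhere as $s\to0$. Also $J'(\bar u)[h^s]=0$. Hence

$$J(\bar u+sh^s)-J(\bar u)=\frac{s^2}2J''(\bar u)[h,h]+o(s^2).$$

This proves the first assertion and shows that (ii) implies (i).

*Step 2: (i) implies (ii).* Otherwise there are $u_n\in\mathbb U$ with $0<s_n:=\|u_n-\bar u\|\to0$ and $J(u_n)<J(\bar u)+s_n^2/n$. We may assume that $h_n=(u_n-\bar u)/s_n\rightharpoonup h$. Taylor's formula gives

$$s_n^{-1}J'(\bar u)[h_n]+\tfrac12J''(\bar u)[h_n,h_n]\le o(1).$$

The first term is nonnegative and the second is bounded. So $J'(\bar u)[h]=0$ and $\limsup J''(\bar u)[h_n,h_n]\le0$.

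The limit $h$ inherits the two sign conditions of Definition 4.4. By (20), the integrand of $J'(\bar u)[h]$ is then nonnegative in each component, and therefore vanishes. Thus $h\in\mathcal C_{\bar u}$.

By Theorem 4.1(b), the form $J''(\bar u)$ is weakly lower semicontinuous, so (i) forces $h=0$. But then $\Theta''(\bar u)[h_n,h_n]\to0$ and $\liminf J''(\bar u)[h_n,h_n]\ge\lambda>0$. This is a contradiction.

*Step 3: (ii) is equivalent to (iii).* By Proposition 2.2(b), (iii) implies (ii). Suppose that (ii) holds and (iii) fails. Then there are $u_n\in\mathbb U$ with $f_{u_n}\to f_{\bar u}$ in $C([0,T];L^2)$ and

$$J(u_n)<J(\bar u)+\tfrac1n\|u_n-\bar u\|^2.$$

We may assume that $u_n\rightharpoonup u^*$. Then $f_{u^*}=f_{\bar u}$ and $J(u^*)\le J(\bar u)$.

For fixed $f$, equation (1) is affine in the control. By Proposition 2.2(c), every control on the segment from $\bar u$ to $u^*$ therefore has the state $f_{\bar u}$. So $J$ is strictly convex on this segment, and stationarity gives $u^*=\bar u$.

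Now $\limsup J(u_n)\le J(\bar u)$ and $\Theta(u_n)\to\Theta(\bar u)$. Hence $\sum_i\lambda_i\|u_{n,i}\|_{L^2}^2\to\sum_i\lambda_i\|\bar u_i\|_{L^2}^2$, and $u_n\to\bar u$ strongly. This contradicts (ii). ∎

### 4.4 Sharpness of the assumption on the target

**Theorem 4.6.** *Let $N=1$, $a=-1$ and $b=1$. There are a divergence-free field $m\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ and a constant $C_0$ with the following property. For every $T\in(0,1]$ there is a continuous datum $0\le\mathring f\le C_0$, supported in $B_{C_0}(0)$, such that:*

*(a) The map $\mathbb U\ni u\mapsto f_u(T)\in L^2(\mathbb R^6)$ is not Hölder continuous at $0$ with any positive exponent.*

*(b) There is a compactly supported target $f_d\ge0$, lying in $C^{1,\alpha}$ for all $\alpha<1$ and hence in $H^s$ for all $s<2$, such that for every $\lambda>0$ problem (2) has at least two globally optimal solutions and $J$ has no second-order Taylor expansion at $0$. The same holds for every positive multiple of $f_d$.*

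**Proof.** *Step 1: the data.* Let $m=\nabla\times(\frac12\chi(|x|)\,e_3\times x)$, where $\chi$ is a smooth cutoff equal to one on $[0,2]$. Then $m=e_3$ for $|x|\le2$.

Let $\mathsf S=\operatorname{diag}(-1,1,1)$. Call a function *symmetric* if it is invariant under $(x,v)\mapsto(\mathsf Sx,\mathsf Sv)$. We have $m(\mathsf Sx)=\mathsf Sm(x)$ and $\mathsf Sv\times\mathsf Sm=-\mathsf S(v\times m)$. By uniqueness, $J(-u)=J(u)$ whenever $\mathring f$ and $f_d$ are symmetric.

Let $(r,\vartheta)$ be polar coordinates of $(v_1,v_2)$. Choose a nonzero smooth function $\chi_0=\chi_0(|x|,r,v_3)\ge0$, supported in the unit ball and vanishing near $r=0$. Put

$$\varphi_j=\chi_0\cos(2^j\vartheta),\qquad f^*=2\chi_0+\sum_{j\ge1}j^{-2}\varphi_j.$$

These functions are symmetric, and $f^*$ is continuous and nonnegative.

Solve (1) with $B=0$ backward from $f(T)=f^*$. This is possible by Proposition 2.2 and time reversal. Let $\mathring f$ be the value of this solution at time zero. It is continuous and symmetric, and its supremum and support are bounded independently of $T\le1$. By construction $f_0(T)=f^*$.

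*Step 2: short pulses.* Put

$$\theta_j=\pi2^{-j},\qquad\tau_j=j^{-4},\qquad h_j=\frac{\theta_j}{\tau_j}\mathbf 1_{[T-\tau_j,T]}.$$

For large $j$ we have $h_j\in\mathbb U$ and $\|h_j\|=\pi j^22^{-j}$.

Let $Z_j$ and $Z_0$ be the flows for $h_j$ and $0$, and let $d(t)=\sup_{\operatorname{supp}\mathring f}|Z_j-Z_0|$. The two flows agree until time $T-\tau_j$. Afterwards, for large $j$, all particles lie in the region where $m=e_3$.

Use (5) together with $\mu(d)\le Cj(\theta_j+d)$. This gives

$$d(t)\le C\theta_j+Cj\int_{T-\tau_j}^t(\theta_j+d)\,ds,$$

so $d\le C\theta_j$. Hence the electric forces along the two flows differ by at most $Cj\theta_j$. Also $|V_j(s)-V_0(T)|\le C\tau_j$ for $s\in[T-\tau_j,T]$. Integrating (3), we find on $\operatorname{supp}\mathring f$ that

$$X_j(T)=X_0(T)+O(\theta_j\tau_j),\qquad V_j(T)=V_0(T)+\theta_jV_0(T)\times e_3+O(j\theta_j\tau_j).$$

Thus, up to an error $O(j\theta_j\tau_j)$, the point $Z_j(T)$ arises from $Z_0(T)$ by rotating the velocity about $e_3$ through the angle $-\theta_j$. This rotation changes the sign of $\varphi_j$, and $|\nabla\varphi_j|\le C2^j$. By orthogonality of the cosines,

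$$
\langle f_{h_j}(T)-f^*,\varphi_j\rangle=-2\langle f^*,\varphi_j\rangle+O(j^{-3})=-j^{-2}\|\chi_0\|_{L^2}^2+O(j^{-3}).\tag{22}
$$

The $\varphi_j$ are bounded in $L^2$, whereas $\|h_j\|$ decays exponentially. So (22) proves (a).

*Step 3: the target.* Let $\mathcal Y$ be the Fréchet space of symmetric functions that are supported in the closed unit ball and belong to $C^{1,\alpha}$ for all $\alpha<1$. Consider the continuous linear functionals

$$\ell_j(\varphi)=\|h_j\|^{-2}\,\langle f_{h_j}(T)-f^*,\varphi\rangle.$$

By (22), $|\ell_j(\varphi_j)|\ge c\,j^{-6}4^j$ for large $j$. On the other hand, $\|\varphi_j\|_{C^{1,\alpha}}\le C2^{j(1+\alpha)}$. So the $\ell_j$ are not equicontinuous on $\mathcal Y$. The Banach–Steinhaus theorem provides $\varphi\in\mathcal Y$ for which, after a change of sign if necessary, $\limsup_j\ell_j(\varphi)=+\infty$.

Choose a symmetric $\psi\in C_c^\infty$ such that $f_d:=\varphi+\psi\ge0$. The map $u\mapsto\langle f_u(T),\psi\rangle$ is even, and it is of class $C^2$ by Theorem 4.1. Hence $\ell_j(\psi)$ is bounded. Since $\|f_u(T)\|_{L^2}$ does not depend on $u$,

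$$\frac{J(h_j)-J(0)}{\|h_j\|^2}=\frac\lambda2-\ell_j(f_d).$$

For every $\lambda$, the right-hand side tends to $-\infty$ along a subsequence. This remains true if $f_d$ is multiplied by a positive number.

As $J$ is even, it has no second-order Taylor expansion at $0$. Moreover, $0$ is not optimal. By Corollary 4.2 there is a globally optimal control $\bar u\ne0$, and $-\bar u$ is a second one. ∎
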